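# Least Elements of Polynomial Pre-Leontief Functions and Z-Functions: Tight Exponents under SETH

Claude

*Autonomous unpublished manuscript*

## Introduction

Tamir [14] proved that every nonempty region defined by a continuous pre-Leontief function has a least element. To find it, he replaced the components attached to each variable by their minimum, and applied his earlier algorithm [13] to the resulting Z-function. We ask how fast such a procedure can be made when the components are normalized polynomials of fixed degree on the unit cube, and a violation $\varepsilon$ of the constraints is tolerated.

We show that time $\varepsilon^{-1/2}$ suffices for pre-Leontief functions and $\varepsilon^{-1/3}$ for Z-functions, up to factors at most quasi-polynomial in the input length. Under the Strong Exponential Time Hypothesis (SETH), neither exponent can be lowered once the degree is at least two and three, respectively. In the interindustry model of [14], letting two industries make the same product changes nothing in the existence theory. Under SETH it does change the cost of computation, even when the only nonlinear term is one square.

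**Definition:** Let $C=[0,1]^n$. A function $f:C\to R^m$ is *pre-Leontief* if each component $f_i$ is attached to a variable $x_{k(i)}$ and is nonincreasing in all the other variables. It is a *Z-function* if $m=n$ and $k(i)=i$. We put $X=\{x\in C\mid f(x)\ge0\}$.

We write $\wedge$ and $\circ$ for the coordinatewise minimum and product, and $\|\cdot\|$ for the maximum norm. The definition gives

$$f_i(x\wedge y)\ge f_i(x)\quad\text{whenever } x_{k(i)}\le y_{k(i)}. \tag{1}$$

This yields the following theorem, proved in [14] on the orthant. The same proof works on any box.

**Theorem 1:** If $f$ is continuous and pre-Leontief and $X\ne\emptyset$, then $X$ has a least element.

An *$\varepsilon$-least element* is a point $x\in C$ with $f(x)\ge-\varepsilon$ and $x\le z$ for all $z\in X$.

Fix $d$. The input of the *least element problem* consists of a pre-Leontief function $f$, its indices $k(i)$, and a rational $\varepsilon\in(0,1)$. Each $f_i$ is a rational polynomial of degree at most $d$, *normalized* so that the absolute values of its coefficients sum to at most 1. One must produce an $\varepsilon$-least element or report correctly that $X=\emptyset$. Let $\mathcal L$ be the binary length of the input.

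An iteration of Gauss-Seidel type solves this problem in $O(n/\varepsilon)$ steps: start at 0, and raise $x_{k(i)}$ by $\varepsilon/d$ whenever $f_i(x)<-\varepsilon$.

SETH [6] asserts that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. Our result is the following.

**Theorem 2:**

(a) The least element problem can be solved in time $\mathcal L^{O(1)}\varepsilon^{-1/2}$.

(b) For Z-functions it can be solved in time $\mathcal L^{O(\log\mathcal L)}\varepsilon^{-1/3}$.

(c) The problem in (a) is NP-hard for $d\ge2$, and the problem in (b) for $d\ge3$. For these degrees, SETH excludes time $2^{(\log\mathcal L)^{O(1)}}\varepsilon^{-\alpha}$ for every $\alpha<1/2$ and every $\alpha<1/3$, respectively.

For affine $f$, the case studied by Cottle and Veinott [3], the least element is found by linear programming. NP-hardness is known for monotone systems in integers [8], for least fixed points of monotone maps given by Boolean circuits [5], and for equations with minima and nonnegative coefficients [2]. One concave square makes quadratic programming NP-hard [10], but the linear constraints there are not required to be pre-Leontief.

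Vavasis [15] pays a factor of order $\varepsilon^{-1/2}$ for each negative eigenvalue of a quadratic program, whereas in (a) this factor is paid once. Newton's method is analyzed in [12] for fixed point equations with nonnegative coefficients. There the error is the distance to the solution, while our $\varepsilon$ bounds the residual. We know of no earlier matching bounds for either class in Theorem 2.

Several ingredients are borrowed. The relation between the square and the tent map is due to Yarotsky [16], and is used for mixed integer formulations in [1]; we need a version with the pre-Leontief sign pattern. Placing an arbitrary computation across the diagonal of a monotone system is an idea of Smale [11]. Repeated elimination of diagonally dominant blocks comes from linear solvers such as [7].

## Regions with Hard Least Elements

Fix $q$ and consider a $q$-CNF formula in $N$ variables, with $N$ large and with no empty, repeated or tautological clause. Put

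$$b=\lceil\log_2\log_2N\rceil,\qquad h=2^{-b},\qquad R=\lceil N/b\rceil .$$

Split the variables into $R$ blocks of $b$, padding the last. Identify the assignments to one block with the points of $\Omega=\{h/2,3h/2,\dots,1-h/2\}$.

A pair $(f,\varepsilon)$ *represents* the formula if $X\neq\emptyset$ when the formula is satisfiable, and no $x\in C$ has $f(x)\ge-\varepsilon$ when it is not. Solving the least element problem then decides satisfiability. Since $f$ and $\varepsilon$ may be divided by a constant, it is enough to keep the coefficient sums bounded.

**Theorem 3:** A representing pair with $\varepsilon\ge4^{-N-o(N)}$ can be constructed in polynomial time, where $f$ is pre-Leontief and is affine except for a single square term. Each component involves at most three variables, and at most two components are attached to any variable.

**Proof:**

Consider a sequence of functions $e_1,\dots,e_M:[0,1]\to[-1,1]$ with $e_1=t^2$ and $e_2=(1-t)^2$. Suppose that each later term is obtained from two earlier ones as

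$$\min(e',e'')\qquad\text{or}\qquad\lambda e'+(1-\lambda)e''-c,\quad \lambda,c\in[0,1]\text{ rational}. \tag{2}$$

Take variables $t,z_1,\dots,z_M$. The intended value of $z_l$ is $z_l^*=(1+t^2-e_l(t))/3\in[0,1]$. Attach $z_1-1/3$ to $z_1$ and $z_2-2t/3$ to $z_2$. To each later variable $z$ attach, according to the rule used in (2),

$$z-z'\ \text{ and }\ z-z'',\qquad\text{or}\qquad z-\lambda z'-(1-\lambda)z''-c/3 .$$

Attach $(1+t^2)/3-z_M$ to $t$. The resulting $f$ has the required form.

If $e_M(t)\ge0$ then $(t,z^*)\in X$. Conversely, if $f(t,z)\ge-\varepsilon$, induction gives $z_l\ge z_l^*-l\varepsilon$, and hence $e_M(t)\ge-3(M+1)\varepsilon$.

We now choose the sequence. Let $\Lambda(y)=2\min(y,1-y)$ and $e_{r,\lambda}=4^{-r}(\Lambda^r(t)-\lambda)^2$. Then $e_{0,0}=e_1$, $e_{0,1}=e_2$, and

$$e_{r,\lambda}=(1-\lambda)e_{r,0}+\lambda e_{r,1}-\lambda(1-\lambda)4^{-r},$$

$$e_{r+1,0}=\min(e_{r,0},e_{r,1}),\qquad e_{r+1,1}=e_{r,1/2}.$$

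Thus (2) generates $4^{-r}\operatorname{dist}(\Lambda^r(t),Y)^2$ in $O(r+|Y|)$ steps, for any nonempty finite set $Y$ of rationals in $[0,1]$.

Put $\gamma=2^{-q-1}$, $r_j=(j-1)(b+q+1)$ and $y_j=\Lambda^{r_j}(t)$. Impose the conditions

$$\operatorname{dist}(y_j,\{0,h,\dots,1\})^2-(\tfrac12-\gamma)^2h^2\ge0,\qquad j=1,\dots,R, \tag{3}$$

and, for each clause,

$$\sum_{j\in J}\operatorname{dist}(y_j,\Omega_j)^2-h^2/2\ge0. \tag{4}$$

Here $J$ is the set of blocks met by the clause, and $\Omega_j\subset\Omega$ consists of the assignments that falsify all its literals in block $j$.

Divide (3) by $4^{r_j}$ and (4) by $\sum_{j\in J}4^{r_j}$. Each left side becomes a convex combination of generated functions, less a constant. Let $e_M$ be the minimum of them all. Then $M$ is polynomial in $N$. Set

$$\varepsilon=\frac{\gamma^2h^2}{3q(M+1)4^{r_R}}\ \ge\ 4^{-N-o(N)} .$$

Suppose that $(\omega_1,\dots,\omega_R)$ satisfies the formula. The map $\Lambda^{b+q+1}$ sends each dyadic interval $[\omega_j,\omega_j+\gamma h]$ onto $[0,1]$. Working backwards from $j=R$, we find $t$ with $y_j\in[\omega_j,\omega_j+\gamma h]$ for all $j$. Then (3) holds, and each sum in (4) has a term of size at least $(3h/4)^2$. Hence $X\ne\emptyset$.

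Suppose that $f(t,z)\ge-\varepsilon$. The left sides of (3) and (4) are then at least $-\gamma^2h^2$. Let $\omega_j$ be a point of $\Omega$ nearest to $y_j$, at distance $\mu h\le h/2$. From (3) we get $\mu(1-\mu)\le\gamma$, so $\mu\le2\gamma$. If $(\omega_1,\dots,\omega_R)$ falsified a clause, (4) would give $(4q+1)\gamma^2\ge1/2$, which is false. So the formula is satisfiable. ∎

A Z-function cannot attach both $z-z'$ and $z-z''$ to $z$. The next lemma provides a cubic substitute. For either choice of sign, consider the expressions

$$a_l-w+(a_l-a_{l-1})^3,\qquad a'_l-w+(a'_l-a'_{l-1})^3\quad(l=1,\dots,p),\qquad 2w\pm2\kappa-a_p-a'_p, \tag{5}$$

where $a_0=u\pm1$ and $a'_0=v\pm1$. Attach them to $a_l$, $a_l'$ and $w$, respectively. Each is everywhere nonincreasing in its other variables.

**Lemma 4:** Let $\delta<1$ be the reciprocal of a positive integer. In time polynomial in $1/\delta$ one can find $p=O(\log(1/\delta))$ and rationals $0<\kappa\le2$ and $1\le\Gamma\le2^{O(\delta^{-3})}$ with the following property. There are nondecreasing functions $W_\pm(u,v)$ with $W_\pm(u+t,v+t)=W_\pm(u,v)+t$ and $W_-(u,v)=-W_+(-u,-v)$, such that:

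(i) If $|u-v|\le1$, then $W_+$ and $W_-$ are within $\delta$ of $\max(u,v)$ and $\min(u,v)$, respectively. Further, the expressions (5) all vanish at a point with $w=W_\pm(u,v)$ whose coordinates are within 2 of $u$.

(ii) If the expressions (5) are all at least $-\eta$, where $0\le\eta\le1/\Gamma$, then $w\ge W_\pm(u,v)-\Gamma\eta$.

**Proof:**

Let $\chi$ be the inverse of $a\mapsto a+a^{1/3}$. It is odd, increasing, 1-Lipschitz, and convex on $[0,\infty)$. For $0<y\le2$ we have $a=\chi(y)\le1$, and therefore

$$y^3/8\le\chi(y)\le y,\qquad \frac{y\chi'(y)}{\chi(y)}=\frac{a+a^{1/3}}{a+a^{1/3}/3}\ge\frac32 .$$

Let $p$ be least with $(3/2)^p\ge2/\delta$, and let $\Phi$ be the $p$-th iterate of $\chi$. Then $\Phi(1+\delta)\ge4\Phi(1)$ and $\Phi(1)\ge3^{-3^p}\ge2^{-O(\delta^{-3})}$. By bisection find a rational $\kappa\in[\Phi(1),2\Phi(1)]$, and put $\Gamma=2(2p+1)/\kappa$.

Define $W_\pm(u,v)$ as the solution $w$ of

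$$S_\pm(w):=\Phi(u\pm1-w)+\Phi(v\pm1-w)=\pm2\kappa .$$

Since $S_\pm$ is a decreasing bijection and $\Phi$ is odd, $W_\pm$ is nondecreasing and obeys the two identities.

If $|u-v|\le1$ and $\mu=\max(u,v)$, then $S_+(\mu)\le2\Phi(1)\le2\kappa\le\Phi(1+\delta)\le S_+(\mu-\delta)$. This gives the estimate for $W_+$, and hence for $W_-$. The first expression in (5) vanishes exactly when $a_l-w=\chi(a_{l-1}-w)$, and then $a_l$ lies between $w$ and $a_{l-1}$. The same holds for $a_l'$, and (i) follows.

The first expression has derivative at least 1 in $a_l$. Under the hypothesis of (ii) we thus have $a_l-w\ge\chi(a_{l-1}-w)-\eta$, and likewise for $a'_l$. Consequently $S_\pm(w)\le\pm2\kappa+(2p+1)\eta$.

If $w<W_\pm$, it follows that $|S_\pm|\ge\kappa$ on $[w,W_\pm]$. At each point of this interval one of the two arguments $y$ has $|\Phi(y)|\ge\kappa/2$. By convexity $\Phi'(y)\ge\Phi(|y|)/|y|$, and this is at least $\kappa/2$ whether $|y|\le1$ or $|y|\ge1$. Hence $W_\pm-w\le\Gamma\eta$. ∎

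**Theorem 5:** A representing pair with $\varepsilon\ge8^{-N-o(N)}$ can be constructed in polynomial time, where $f$ is a cubic Z-function with at most three variables in each component.

**Proof:**

Apply Lemma 4 with $\delta=h^4$. Write $\max_c(u,v)=cW_+(u/c,v/c)$ and $\min_c(u,v)=cW_-(u/c,v/c)$. These maps are 1-Lipschitz, being monotone and commuting with translations. They are within $\delta c$ of the true maximum and minimum when $|u-v|\le c$.

We build a list of functions of $t\in[0,1]$, called *signals*. It starts with $t$ and $-t$. Each later signal is obtained from earlier ones as $\max_c(s',s'')$, $\min_c(s',s'')$ or $\lambda s'+\beta$, where $0\le\lambda\le1$ and $|\beta|\le1$. Negation takes these rules into one another. So, by doubling the list, we may use $-s$ along with any signal $s$.

Put $c_j=(h/4)^{j-1}$ and $s_1=t$. For $\omega\in\Omega$ define

$$s_{j\omega}=\max\nolimits_{4c_j}(s_j-c_j\omega,\ c_j\omega-s_j).$$

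Obtain $s_{j+1}$ by applying $\min_{4c_j}$ successively to the constant $c_{j+1}$ and the $1/h$ signals $s_{j\omega}$. The total error in this stage is $O(\delta c_j/h)$. By induction, $y_j=s_j/c_j$ lies in $[-1/2,3/2]$, every operation is used within its range of accuracy, and $y_{j+1}$ is a continuous function of $y_j$ with

$$y_{j+1}=\min\{1,\ (4/h)\operatorname{dist}(y_j,\Omega)\}+O(h^2). \tag{6}$$

Define

$$E(t)=\max_{\text{clauses}}\ \min\{|y_j-\omega| : \text{assigning }\omega\text{ to block } j\text{ satisfies the clause}\}.$$

Apply $\min_{4c_R}$ and $\max_{4c_R}$ to the signals $(c_R/c_j)s_{j\omega}$, in balanced trees of depth $O(\log N)=O(1/h)$, and subtract a constant. This gives a last signal

$$\bar s=c_R\big(E-3h/8+O(h^3)\big).$$

The number $M$ of signals is polynomial in $N$.

If $(\omega_1,\dots,\omega_R)$ is a satisfying assignment, then by (6) the image of $[\omega_j,\omega_j+h/4]$ contains $[\omega_{j+1},\omega_{j+1}+h/4]$. Hence some $t$ has $E(t)\le h/4$ and $\bar s(t)\le0$.

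On the other hand, each $y_j$ is at distance less than $h/2$ from at most one point of $\Omega$. So $E(t)<h/2$ implies satisfiability. For an unsatisfiable formula, therefore, $\bar s\ge hc_R/10$ on $[0,1]$.

To define $f$, give each signal $s$ a variable $z$ with intended value $t+s$.

- To the first two variables attach $z-2t$ and $z$.
- For a signal $\lambda s'+\beta$, attach $z-\lambda z'-(1-\lambda)t-\beta$.
- For $\max_c$ or $\min_c$, use (5) with $(u,v,w)=(z',z'',z)$ and new variables $a_l,a_l'$. Divide every variable by $c$ and multiply every expression by $c^3$.
- To $t$ attach $t-\bar z$, where $\bar z$ is the variable of $\bar s$.

This is a cubic Z-function with bounded coefficients. If $\bar s(t)\le0$, Lemma 4(i) extends the intended values to a feasible point. Its coordinates are bounded by an absolute constant, so a fixed increasing affine change of the variables other than $t$ places it in the unit cube.

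Take $\varepsilon=hc_R^3/(11(M+1)\Gamma)$, which is at least $8^{-N-o(N)}$. Suppose $f\ge-\varepsilon$. By Lemma 4(ii) with $\eta=\varepsilon/c^3$, and induction, the variable of the $l$-th signal $s$ is at least $t+s-l\Gamma\varepsilon/c_R^2$. The component attached to $t$ then gives $\bar s(t)\le hc_R/11$. Thus the formula is satisfiable. ∎

Theorems 3 and 5 prove Theorem 2(c). Indeed, $\mathcal L$ is polynomial in $N$, so the excluded algorithms would decide $q$-SAT, for every $q$, in time $2^{2\alpha N+o(N)}$ and $2^{3\alpha N+o(N)}$, respectively. We note that both examples are pre-Leontief on the whole orthant, as [14] requires.

## An Algorithm for Pre-Leontief Functions

Let $H=\lceil d/\sqrt\varepsilon\,\rceil$, and let $[a,b]\subset C$ be a cube of side $1/H$. Put

$$\ell(y)=f(a)+f'(a)(y-a)+\varepsilon/2 .$$

This function is pre-Leontief with the same indices as $f$. The Taylor remainder is at most $d^2/(2H^2)$, so $f\le\ell\le f+\varepsilon$ on $[a,b]$. The next lemma lets us visit only $nH$ of the $H^n$ cubes of the grid.

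**Lemma 6:** Suppose $a\le z$ for all $z\in X$. In polynomial time one can find either an $\varepsilon$-least element or an index $k$ such that $z_k>b_k$ for all $z\in X$.

**Proof:**

Let $z\in X$ and $p\in[a,b]$. Applying (1) to $f$ when $z_{k(i)}\le p_{k(i)}$, and to $\ell$ otherwise, we get

$$\ell_i(z\wedge p)\ge0\quad\text{if } z_{k(i)}\le p_{k(i)}\text{ or }\ell_i(p)\ge0. \tag{7}$$

For a product $Q$ of intervals, let $P_k(Q)$ be the set of $y\in Q$ with $\ell_i(y)\ge0$ for all $i$ such that $k(i)\le k$. Start with $Q=[a,b]$.

If $P_n(Q)\ne\emptyset$, find its least element $p$ by minimizing the sum of the coordinates. By (7), $z\wedge p\in P_n(Q)$ for every $z\in X$. Hence $p\le z$, and $p$ is an $\varepsilon$-least element.

Otherwise treat $k=n,n-1,\dots$ in turn. We keep $P_k(Q)=\emptyset$, $b\in Q$, and $z\wedge b\in Q$ for all $z\in X$. If $p\in P_{k-1}(Q)$ and $z\in X$, then $z_k>p_k$, for otherwise (7) would put $z\wedge p$ in $P_k(Q)$.

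Delete from the $k$-th interval of $Q$ every number that is at most $p_k$ for some $p\in P_{k-1}(Q)$. If $b_k$ is deleted, return $k$. If not, the new $Q$ has the required properties with $k-1$ in place of $k$. Since $P_0(Q)=Q$, an index is returned at $k=1$ at the latest.

Each deletion is found by linear programming, with some inequalities strict. The constraint matrices are fixed, and earlier endpoints enter only the right sides. So each stage adds only polynomially many bits to the endpoints. ∎

To prove Theorem 2(a), start at $a=0$ and apply Lemma 6 repeatedly. When it returns $k$, report $X=\emptyset$ if $b_k=1$, and otherwise replace $a_k$ by $b_k$. There are at most $nH$ rounds.

## An Algorithm for Z-Functions

For a real polynomial $p$ we have $\operatorname{Re}p(x+\mathrm iy)=p(x)+O(\|y\|^2)$. A Z-function therefore keeps its sign pattern on a complex neighborhood of radius $\rho$, after a correction of order $\rho^3$. We first solve the problem on one such neighborhood.

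Let $\Delta$ be the open unit polydisc in $\mathbb C^n$, let $\theta=1/32$, and let $B=[0,\theta]^n$.

**Definition:** A *complex Z-function* is a holomorphic $g:\Delta\to\mathbb C^n$, real at real points, with $\|g\|\le1$ and $\operatorname{Re}\partial_jg_i\le0$ for $j\ne i$.

A point $z\in B$ is a *supersolution* if, for each $i$, $g_i(z)\ge0$ or $z_i=\theta$. A point $x\in B$ is *safe* if it lies below every supersolution and $g_i(x)\le0$ whenever $x_i>0$. An *answer of precision $L$* is a safe point $x$ with $g(x)\ge-2^{-L}$ or $\|x\|\ge\theta/2$.

**Theorem 7:** Let a complex Z-function be given by an oracle that evaluates it to any requested number of bits. An answer of precision $L\ge1$, with dyadic coordinates of $O(L+\log n)$ bits, can be found with $(n+L)^{O(1+\log n)}$ operations and oracle calls. Each call requests $(n+L)^{O(1)}$ bits.

With $K_0$ a large absolute constant, put

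$$K=L+\lceil\log_2n\rceil+K_0,\qquad \nu=2^{-K},\qquad\sigma=\nu^3,\qquad\eta=1/(100K),\qquad c=10^{-5}.$$

We use Carathéodory's inequality [4], applied on complex lines through 0. If $\psi$ is holomorphic on $\Delta$, $\operatorname{Re}\psi\ge0$, and $\psi(0)$ is real, then

$$|\psi(z)-\psi(0)|\le\frac{2\|z\|}{1-\|z\|}\,\psi(0). \tag{8}$$

The first lemma removes a fixed fraction of the variables from a well scaled system.

**Lemma 8:** Let $G$ be a holomorphic map of the unit polydisc of $\mathbb C^A$ into $\mathbb C^A$, real at real points, where $1\le|A|\le n$. Suppose that

- $\operatorname{Re}\partial_iG_i\ge0$, and $\operatorname{Re}\partial_jG_i\le0$ for $j\ne i$;
- $G'(0)=I-P$, where $P$ has zero diagonal and row sums at most 15;
- $-\eta/50\le G(0)\le0$.

Then one answer of precision $3K$, for a complex Z-function $\tilde g$ of at most $\frac{255}{256}|A|$ variables, yields a point $u\in[0,\eta]^A$ such that:

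(i) $G(u)\le0$.

(ii) $u\le y$ for every $y\in[0,\eta]^A$ that has $G_i(y)\ge0$ or $y_i=\eta$ for each $i$.

(iii) $G(u)\ge-(n+3)\sigma$ or $\|u\|\ge\eta/10^4$.

The point $u$ can be taken in any given rational product grid through 0 with meshes at most $\sigma/10^4$. Evaluating $\tilde g$ to $p$ bits takes $O(p)$ evaluations of $G$ to $p+O(1)$ bits.

**Proof:**

Take a rational matrix $\hat P\ge P$ with zero diagonal and row sums at most 16. Place the indices one at a time into 128 classes, putting $i$ in the class that minimizes the sum of $\hat P_{ij}+\hat P_{ji}$ over its current members $j$. The total weight within classes is at most $|A|/8$. So at least half the rows have weight at most $1/4$ within their own class. One class therefore contains a set $S$ with $|S|\ge|A|/256$ such that $P_{SS}$ has row sums at most $1/4$. Let $T=A\setminus S$.

By (8), for $\|u\|\le\eta$ each entry of $G'(u)$ equals the same entry of $G'(0)$ times a factor within $3\eta$ of 1. For $\|u_T\|\le\eta/100$, the map $u_S\mapsto u_S-G_S(u)$ is thus $\frac13$-Lipschitz on $\|u_S\|\le\eta$, and it moves 0 by at most $\eta/5$. Its fixed point $U(u_T)$ is holomorphic, has norm at most $\eta/2$, and is computed by iteration. Put $V(u_T)=G_T(U(u_T),u_T)$. Then $\|V\|\le18\eta$.

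Write $G'=D-N$, with $D$ its diagonal. For distinct $i,j\in T$,

$$-\partial_jV_i=N_{ij}+\sum_{l\ge1}\big[N_{TS}(D_S^{-1}N_{SS})^{l-1}D_S^{-1}N_{ST}\big]_{ij}.$$

Each product in the $l$-th term is a nonnegative number times $2l+1$ factors of argument at most $4\eta$ in absolute value. So the terms with $l\le3K$ have nonnegative real part. The $l$-th term has modulus at most $15^2\,4^{1-l}(1+4\eta)^{2l+1}$, so the remaining terms total at most $\sigma$. Consequently

$$\tilde g_i(t)=V_i(\eta t/100)+\sigma\Big(n+1-\sum_{j\in T}t_j\Big),\qquad i\in T,$$

is a complex Z-function. On $[0,\theta]^T$ the added term lies between $\sigma$ and $(n+1)\sigma$. Let $t$ be an answer for $\tilde g$, and put $u^*_T=\eta t/100$ and $u^*_S=U(u_T^*)$. No answer is needed if $T=\emptyset$.

Diagonal dominance gives the following for real $y,y'$ of norm at most $\eta$:

$$\text{if } y'_T\le y_T,\text{ and }\max_{j\in S}(y'_j-y_j)>0\text{ is attained at } i,\text{ then } G_i(y')>G_i(y). \tag{9}$$

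Hence $U$ is nondecreasing. Taking $y'=0$ and $y=u^*$ shows that $u^*\ge0$.

Let $y$ be as in (ii), and let $v$ be $y_T$ truncated at $\eta\theta/100$. By (9) with $y'=(U(v),v)$, we have $U(v)\le y_S$. If $v_j<\eta\theta/100$, it follows that $V_j(v)\ge G_j(y)\ge0$. So $100v/\eta$ is a supersolution for $\tilde g$. Therefore $u_T^*\le v$, and $u^*\le y$.

It remains to round. Put $\gamma=\sigma/20$. Lower each coordinate in $S$ by an amount in $[\gamma,1.1\gamma]$, and each coordinate in $T$ by at most $\gamma/100$, so as to reach the grid. Replace negative coordinates by 0, and call the result $u$. Then (ii) holds, and each $G_i$ has changed by less than $\sigma$. This gives (iii).

For (i) there are three cases. If $u_i=0$, then $G_i(u)\le G_i(0)\le0$. If $u_i>0$ and $i\in T$, then $G_i(u^*)\le-\sigma$ because $t$ is safe. If $u_i>0$ and $i\in S$, then

$$G_i(u)\le-(1-3\eta)\gamma+(1+3\eta)(1.1\gamma/4+15\gamma/100)<0. \qquad ∎$$

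To reach the situation of Lemma 8 we must control the diagonal derivatives, which may vanish or change sign. We replace $g$ by

$$F_i(z)=g_i(z)+(10z_i)^K .$$

On $B$ we have $g\le F\le g+\nu$, so a point that is safe for $F$ is safe for $g$. Also $\partial_iF_i=O(1)$ on $B$.

For $j\ne i$ put $a_{ij}=-\partial_jg_i(0)\ge0$, and let $I_i(z)=\sum_{j\ne i}a_{ij}|z_j|$. By (8),

$$|\partial_jF_i(z)+a_{ij}|\le a_{ij}/2\qquad(\|z\|\le1/5,\ j\ne i). \tag{10}$$

Write $F_i(\zeta;x)$ for the value of $F_i$ when $x_i$ is replaced by $\zeta$. For $x\in B$ this function of $\zeta$ has modulus greater than 1 on $|\zeta|=1/5$. By Rouché's theorem it has $K-1$ critical points inside that circle, counted with multiplicity. Let $v_1,\dots,v_{K-1}$ be its values at these points, and put

$$\delta_i(x)=\min\{1,|v_1|,\dots,|v_{K-1}|\},\qquad\beta_i(x)=c\max\{\nu,\delta_i(x)\}.$$

**Lemma 9:** For any sequence $w^0\le w^1\le\cdots$ in $B$ and any $i$, at most $O(K^2)$ indices $l$ satisfy $I_i(w^{l+1}-w^l)\ge\beta_i(w^l)$.

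**Proof:**

Join the points by a polygonal path $x(t)$. Put $\psi(\zeta,t)=F_i(\zeta;x(t))$, and label the critical points $\zeta_k(t)$ continuously. If $\zeta_k(t_0)$ has multiplicity $\mu$, then $|\zeta_k(t)-\zeta_k(t_0)|^\mu=O(|t-t_0|)$. Hence

$$\psi(\zeta_k(t),t_0)-\psi(\zeta_k(t_0),t_0)=O(|\zeta_k(t)-\zeta_k(t_0)|^{\mu+1})=o(|t-t_0|).$$

So on each segment $v_k$ has derivative $(\partial_t\psi)(\zeta_k,t)$. By (10), every $\operatorname{Re}v_k$ falls by at least $I_i(w^{l+1}-w^l)/2$ on the $l$-th segment.

Consider a counted index with $\delta_i(w^l)<1$. Some $\operatorname{Re}v_k$ then starts in $[-1,1]$ and falls by at least $\frac c2\max\{\nu,|\operatorname{Re}v_k|\}$. A nonincreasing quantity can do this only $O(K)$ times.

There are $O(1)$ counted indices with $\delta_i(w^l)=1$, since (10) and $\|g\|\le1$ give $I_i(\theta,\dots,\theta)\le4$. ∎

**Lemma 10:** Let $w\in B$, $\delta=\delta_i(w)>0$, $s\in[0,\theta]$ and $|F_i(s;w)|\le\delta/2$. Put $D=\partial_iF_i(s;w)$. Then $|D|\ge\delta$, and $|\partial_iF_i(z)-D|\le|D|/2$ whenever

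$$\|z\|\le1/10,\qquad|z_i-s|\le100c\delta/|D|,\qquad I_i(z-w)\le100c\delta .$$

**Proof:**

On $|\zeta|<1/5$, the map $\varphi=F_i(\cdot\,;w)$ is proper and unbranched over the disc $|v|<\delta$. It therefore has an inverse branch on $|v-\varphi(s)|<\delta/2$ that sends $\varphi(s)$ to $s$. Cauchy's estimate for this branch gives $|D|\ge\delta$.

By Koebe's one-quarter theorem [4], the image of the branch contains the disc $|\zeta-s|<\delta/(8|D|)$. On that disc $|\varphi-\varphi(s)|<\delta/2$, so $|\varphi''|\le256D^2/\delta$ on the disc of half the radius. Hence $|\varphi'(z_i)-D|\le0.256|D|$.

By (10), $|F_i(\zeta;z)-\varphi(\zeta)|\le\frac32I_i(z-w)$ for $|\zeta|\le1/5$. Cauchy's estimate gives $|\partial_iF_i(z)-\varphi'(z_i)|\le15I_i(z-w)\le0.015|D|$. ∎

**Proof of Theorem 7:**

The algorithm keeps a point $x$ that is safe for $F$ and lies on the grid of mesh $2^{-10K}$. Initially $x=0$, and $x$ only increases.

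To *relax* $i$, when $F_i(x)\le-2\sigma$, is to raise $x_i$ to a grid point $s\le\theta/2$ such that $F_i(\cdot\,;x)<0$ on $[x_i,s]$, and either $F_i(s;x)\ge-\sigma$ or $s=\theta/2$. This preserves safety, since a supersolution $z\ge x$ with $z_i\le s$ would have $F_i(z)\le F_i(z_i;x)<0$.

We also keep two earlier iterates $w\le x^0\le x$ and a set of marked indices. Write

$$r=x-x^0,\qquad A=\{i\mid r_i>0\},\qquad d_i=\partial_iF_i(x),\qquad\beta_i=\beta_i(w).$$

The tests on $I_i$ and $-F_i$ below are approximate. A test may succeed only if its inequality holds, and must succeed if it holds with the right side doubled. Steps 2 and 3 use the same test results.

**Step 1:** Begin a new phase. Set $w=x^0=x$ and remove all marks.

**Step 2:** If $\|x\|\ge\theta/2$, stop. If $I_i(x-w)\ge\beta_i$ for some $i$, go to Step 1. If no $i$ has $-F_i(x)\ge\nu$, stop.

**Step 3:** If no $i\notin A$ has $-F_i(x)\ge\nu$, go to Step 4. Otherwise relax one such $i$. If it was unmarked, mark it and set $x^0=x$. Go to Step 2.

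**Step 4:** If some $i\in A$ has $-F_i(x)\ge\eta d_ir_i/100$, relax it and go to Step 2.

**Step 5:** Apply Lemma 8 to $G_i(u)=F_i(x+r\circ u)/(d_ir_i)$, $i\in A$. Replace $x$ by $x+r\circ u$ and go to Step 2.

On stopping, either $\|x\|\ge\theta/2$ or $g(x)\ge-3\nu$, as required. We must justify Steps 4 and 5 and count the passes. We may ignore a relaxation that reaches $\theta/2$, since the algorithm then stops. Note that $I_i(x-w)\le2\beta_i$ for all $i$ at each visit to Step 3.

*Marked indices.* Let $i$ be marked at the value $s>0$, and put $\delta=\delta_i(w)$. By (10), $-\sigma\le F_i(s;w)\le3\beta_i$. At later visits to Step 3 in this phase,

$$F_i(s;x)\ge-\sigma-3\beta_i\ge-4\beta_i. \tag{11}$$

If $\delta<\nu$, this exceeds $-\nu$. Then $x_i$ does not move again in the phase, and $i$ stays outside $A$.

Suppose $\delta\ge\nu$. Then $\beta_i=c\delta$ and Lemma 10 applies; call its derivative $D_i$. We claim that $D_i>0$. Otherwise, at the time of marking, $F_i(\cdot\,;x)$ is at least $-\sigma$ on $[s-100c\delta/|D_i|,\,s]$ and is positive at the left endpoint. The relaxation began where $F_i\le-\nu$, hence to the left of this interval. It would have crossed a positive value, which is impossible.

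We claim next that $x_i\le s+8c\delta/D_i$ at later visits to Step 3 in the phase. By (11) and Lemma 10, at any such visit

$$F_i(\zeta;x)>0\quad\text{for}\quad s+8c\delta/D_i<\zeta\le s+100c\delta/D_i .$$

A relaxation cannot enter this interval. Step 5 adds at most $r_i\le x_i-s$, so it cannot jump over the interval. Safety then gives the claim at the next visit.

Every $i\in A$ is marked and has $\delta_i(w)\ge\nu$. Since $r\le x-w$, Lemma 10 now shows that

$$|\partial_iF_i-D_i|\le D_i/2\qquad(i\in A) \tag{12}$$

on the polydisc $\{z: |z_j-x_j|\le r_j\text{ for all }j\}$. The same bound holds along each relaxation of an index that is already marked.

*Steps 4 and 5.* An index enters $A$ by a relaxation that raises $F_i$ by at least $\nu/2$. Thus $D_ir_i\ge\nu/3$ on $A$, and $r_i$ is at least a constant multiple of $\nu$. The threshold in Step 4 therefore exceeds $2\sigma$. By (12), a relaxation in that step multiplies $r_i$ by at least $1+\eta/600$.

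In Step 5, safety and the failure of the tests in Step 4 give $-\eta/50\le G(0)\le0$. The sign conditions of Lemma 8 follow from (10) and (12). Since $x^0$ is safe and $x_i^0>0$ for $i\in A$, integration from $x^0$ to $x$ gives

$$-D_ir_i\le F_i(x)\le\tfrac32D_ir_i-\tfrac12I_i(r).$$

So $I_i(r)\le5D_ir_i$, and the $i$-th row sum of $P$ is at most $\frac32I_i(r)/(d_ir_i)\le15$. Thus Lemma 8 applies, and the meshes $2^{-10K}/r_i$ are small enough.

The new point is safe. The sign requirement follows from Lemma 8(i). For a supersolution $z$, apply Lemma 8(ii) to $y_i=\min\{\eta,(z_i-x_i)/r_i\}$.

By Lemma 8(iii), either some $r_i$ is multiplied by at least $1+\eta/10^4$, or $F_i>-\nu$ for all $i\in A$. In the latter case the next pass stops, begins a phase, or relaxes an index in Step 3.

*Number of passes.* Lemma 9 allows $O(nK^2)$ phases. In each phase $x^0$ takes at most $n+1$ values. For fixed $x^0$ there are at most $n+1$ relaxations in Step 3, and $O(nK/\eta)$ multiplications of the $r_i$. So there are $O(n^3K^4)$ passes, each with at most one recursive call.

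*Cost.* Derivatives are approximated by difference quotients. Taylor coefficients of $\varphi=F_i(\cdot\,;x)$ are approximated by discrete Fourier sums on $|\zeta|=1/2$. To relax, take a polynomial within $\sigma/10$ of $\varphi$ on $[0,\theta]$. Find the first point of $[x_i,\theta/2]$ where it reaches $-\sigma/2$, or take $\theta/2$ if there is none, and round down.

For the critical points $\zeta_k$, the maximum principle gives $|\varphi'(\zeta)|\ge\prod_k|\zeta-\zeta_k|$ on $|\zeta|\le1/5$. By Rouché's theorem, a Taylor polynomial accurate to $O(K^2)$ bits therefore determines $\delta_i$ to within $\nu/10$. Zeros of univariate polynomials can be approximated in polynomial time [9], so these computations all have polynomial cost.

The recursion has depth $O(1+\log n)$, and $K$ grows by at most a factor 4 per level. A $p$-bit evaluation at one level needs polynomially many $O(p+K)$-bit evaluations at the preceding level. All precisions are thus $(n+L)^{O(1)}$, and each level contributes a factor $(n+L)^{O(1)}$ to the cost. ∎

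**Proof of Theorem 2(b):**

We keep a point $x\in C$ below all points of $X$, starting at 0. Let $\rho\le1/(2d)$ be a power of 2. Let $r_j$ be the largest power of 2 not exceeding

$$\min\{\rho,\ \max\{\rho^2,\ \min(x_j,1-x_j)\}\}.$$

For $u\in\Delta$, the real part of $x+r\circ u$ is within $\rho^2$ of $C$, and the imaginary part has norm at most $\rho$. For $j\neq i$, the polynomial $\partial_jf_i$ is real and is nonpositive on $C$. Hence $\operatorname{Re}\partial_jf_i(x+r\circ u)\le M\rho^2$, where $M$ depends only on $d$.

Choose $\rho$ of order $(\varepsilon/n)^{1/3}$ with $nM\rho^3\le\varepsilon/2$. Then

$$g_i(u)=\frac13\Big[f_i(x+r\circ u)+M\rho^3\sum_j(1-u_j)\Big]$$

is a complex Z-function. By Theorem 7 find an answer $u$ of precision $L=\lceil\log_2(6/\varepsilon)\rceil$.

If $z\in X$, the point with coordinates $\min\{\theta,(z_j-x_j)/r_j\}$ is a supersolution for $g$. So $x+r\circ u\le z$, and we replace $x$ by $x+r\circ u$. If this point is outside $C$, then $X=\emptyset$. If it is in $C$ and $\|u\|<\theta/2$, it is an $\varepsilon$-least element.

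Otherwise some $x_j$ has grown by at least $\theta r_j/2$, and we repeat. This happens $O(1/\rho)$ times for each $j$, including $O(\log(1/\rho))$ times within $\rho$ of the endpoints. All iterates lie on one dyadic grid with $O(\log(n/\varepsilon))$ bits. The total time is $\mathcal L^{O(\log\mathcal L)}\varepsilon^{-1/3}$. ∎

Finally we return to the reduction in [14], which keeps the tolerance but produces a Z-function that is in general not smooth. Consider any reduction of the least element problem with $d=2$ to the problem for normalized polynomial Z-functions of fixed degree. Suppose it runs in quasi-polynomial time and replaces $\varepsilon$ by a tolerance of at least $\varepsilon^\alpha$. By Theorem 2(b) it yields an algorithm with exponent $\alpha/3$. Under SETH, Theorem 3 then forces $\alpha\ge3/2$, even if the reduction introduces new variables.
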